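\documentclass[abstracton]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,enumerate,mathtools}

\DeclareMathOperator{\ran}{ran}
\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{them}{Theorem}
\newtheorem{lemma}[them]{Lemma}
\newtheorem{coll}[them]{Corollary}
\theoremstyle{definition}
\newtheorem{probl}[them]{Problem}
\newtheorem{algo}[them]{Algorithm}
\newtheorem{defi}[them]{Definition}
\newtheorem{exam}[them]{Example}
\newtheorem{rem}[them]{Remark}

\begin{document}

\title{On the Convergence and the Regularizing Property of the Functional Matching Pursuit Without a Penalty Term}
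\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Regularized Functional Matching Pursuit (RFMP) \cite{FM} solves a linear inverse problem greedily. Its dictionary typically consists of a basis suited to the operator and of additional trial functions. For a positive Tikhonov parameter, its convergence is understood \cite{MO,KM}. Without the penalty term, the theorem in \cite{MO} needs a semi-frame condition and a bound on repeated choices, while the general theory of greedy algorithms \cite{Jones} controls only the data misfit. We determine the compact operators for which the iterates themselves converge. If finitely many arbitrary functions are added to the singular basis, convergence is guaranteed if and only if the singular values satisfy $\sigma_j=O(j^{-1/2})$. In this case, stopping at the noise level yields a regularization method. In the opposite case, which includes the Radon transform, one additional function can drive the norms of the iterates to infinity. Thus, it is the mildly ill-posed problems on which the method can fail. We also find the exact condition for infinite families of additional functions. The positive results hold for all frames which almost diagonalize the operator. For smooth additional functions, we obtain order-optimal error bounds and the rates of best $n$-term approximation.
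\end{abstract}

\section{Summary of the Algorithm and Its Dictionaries}

We consider the following inverse problem.

\begin{probl}\label{Problem}
Let $\F\colon\cH\to\cY$ be a continuous linear operator of infinite rank between separable Hilbert spaces, and let $y\in\ran\F+(\ran\F)^\perp$. A least-squares solution of $\F F=y$ is sought.
\end{probl}

We write $F^+$ for the least-squares solution of minimal norm and $\cP$ for the orthogonal projection onto $(\ker\F)^\perp$. Scalars are real. The complex case only requires real parts in the energy identities.

\begin{algo}[Functional Matching Pursuit, FMP]\label{FMP}
Let a dictionary $\cD\subset\cH$ be given, scaled such that $\|\F d\|=1$ for all $d\in\cD$.
\begin{enumerate}
\item Start with $F_0\coloneqq0$ and $R^0\coloneqq y$.
\item For $n=0,1,\dots$, choose
\[
d_{n+1}\in\operatorname*{arg\,max}_{d\in\cD}|\ip{R^n}{\F d}|,\qquad \alpha_{n+1}\coloneqq\ip{R^n}{\F d_{n+1}},
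\]
and put $F_{n+1}\coloneqq F_n+\alpha_{n+1}d_{n+1}$ and $R^{n+1}\coloneqq y-\F F_{n+1}$.
\end{enumerate}
\end{algo}

This is the RFMP with the parameter $\lambda=0$. The RFMP with $\lambda>0$ is the FMP for the operator $\F_\lambda F\coloneqq(\F F,\sqrt\lambda F)$ and the data $(y,0)$. The part of the data which is orthogonal to the range does not influence the iterates. We remove it, so that $R^n=\F(F^+-F_n)$.

The residuals are those of a matching pursuit \cite{MZ}, and Jones' theorem \cite{Jones} gives $R^n\to0$ if $\F\cD$ spans a dense subspace of the range. For $\F_\lambda$ with $\lambda>0$, this implies the convergence of $(F_n)_n$. Along these lines, Kontak and Michel \cite{KM} removed the semi-frame condition of Michel and Orzlowski \cite{MO} and obtained a regularization by a choice of $\lambda$. For $\lambda=0$ and a compact operator, $R^n\to0$ gives no bound for $F_n$. The hypotheses of \cite{MO} then hold for finite dictionaries only: under the semi-frame condition, every sequence of distinct dictionary elements tends weakly to zero, which contradicts the requirement $\inf_d\|\F d\|>0$. For the orthogonal matching pursuit, Denis, Lorenz and Trede \cite{DLT} treated ill-posed problems with sparse solutions under an exact recovery condition.

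We study dictionaries which, as in \cite{FM}, have two parts. The next definition combines the ideas of a wavelet--vaguelette decomposition \cite{DonWVD} and of a localized frame \cite{FG}.

\begin{defi}\label{Adapted}
Let $(x_j)_{j\in\NN}$ be a frame of unit vectors for $(\ker\F)^\perp$, and put
\[
\sigma_j\coloneqq\|\F x_j\|,\qquad v_j\coloneqq\F x_j/\sigma_j,\qquad G_{jk}\coloneqq\ip{v_k}{v_j}.
\]
The frame is \emph{adapted} to $\F$ if $(v_j)_j$ is a frame for $\overline{\ran\F}$ and there are a pseudometric $\varrho\colon\NN^2\to[0,\infty]$ and a number $q\ge1$ such that, with $[j,k]\coloneqq1+\varrho(j,k)$,
\begin{equation}\label{loc}
\sup_j\sum_k[j,k]^{-q}<\infty,\qquad \sigma_j\le C\,[j,k]^q\sigma_k,\qquad |G_{jk}|\le C_p\,[j,k]^{-p}\quad\text{for all }p>0.
\end{equation}
An \emph{extension} is any bounded set $\cK\subset\cH$ with $\|\F d\|=1$ for all $d\in\cK$. The dictionary is
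\[
\cD\coloneqq\{x_j/\sigma_j\mid j\in\NN\}\cup\cK .
\]
\end{defi}

Up to scaling, the requirements on $\cK$ are the conditions $\inf\|\F d\|>0$ and $\sup\|d\|<\infty$ of \cite{MO}. Nothing is assumed about the angles between its elements. The maximum in Algorithm \ref{FMP} exists if $\cK$ is compact.

\begin{exam}\label{Examples}
\begin{enumerate}[(i)]
\item The singular basis of every compact operator is adapted, with $\varrho(j,k)=\infty$ for $j\ne k$.
\item The spherical harmonics $Y_{n,k}$ are adapted to every injective elliptic pseudodifferential operator of order $-t<0$ on $\mathrm L^2(S^2)$, with $\varrho=|n-n'|+\bigl||k|-|k'|\bigr|$ and $\sigma_j\asymp j^{-t/2}$. Indeed, $\|\F F\|\asymp\|F\|_{H^{-t}}$. The decay of $G$ holds because all iterated commutators of $\F^*\F$ with $(1/4-\Delta)^{1/2}$ and $\partial_\varphi$ have the order $-2t$.
\item Let $\F\colon\cH\to\R^\ell$ be as in \cite{MO} and $\lambda>0$. Every orthonormal basis of $\cH$ with $\|\F x_j\|=O(j^{-p})$ for all $p$ is adapted to $\F_\lambda$, with $\varrho(j,k)=|j-k|$.
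\item A finite union of lattice Gabor frames with Schwartz windows is adapted to the identity, where $\varrho$ is the distance in the time-frequency plane.
\end{enumerate}
\end{exam}

\section{The Convergence Theorem}

In this section and the next one, $\cD$ is as in Definition \ref{Adapted}. Constants $C$ never depend on the data, the chosen steps or the step number.

To include noise and inexact maximization, we put $s_n\coloneqq\sup_{d\in\cD}|\ip{R^n}{\F d}|$ and call a step $F_{n+1}=F_n+\alpha_{n+1}d_{n+1}$ \emph{admissible} if
\[
|\alpha_{n+1}-\ip{R^n}{\F d_{n+1}}|\le\tfrac14|\alpha_{n+1}|\qquad\text{and}\qquad s_n\le2|\alpha_{n+1}|.
\]
Such a step always exists, and every step of the FMP is admissible. Admissible steps satisfy $|\alpha_{n+1}|\le\frac43s_n$ and
\begin{equation}\label{drop}
\|R^n\|^2-\|R^{n+1}\|^2\ge\tfrac12\alpha_{n+1}^2\ge\tfrac18s_n^2 .
\end{equation}
In particular, $s_n\to0$.

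The spectrum of $G$ lies in $\{0\}\cup[A,\infty)$ for some $A>0$. Let $G^+$ be the pseudoinverse of $G$ and $\Pi\coloneqq GG^+$. For $F\in\cH$, we define the sequence
\[
\hat F\coloneqq G^+\bigl(\ip{\F F}{v_j}\bigr)_j .
\]
Then $\F F=\sum_j\hat F_jv_j$, and $\hat F=\Pi c$ whenever $\F F=\sum_jc_jv_j$ with $c\in\ell^2$. For an orthonormal basis $(x_j)_j$, we simply have $\hat F_j=\sigma_j\ip F{x_j}$. Operations on sequences are meant entrywise, and $e_j$ is the $j$-th unit sequence.

We call a matrix \emph{local} if it decays like $G$ in \eqref{loc}. By Schur's test and the $r$-triangle inequality, local matrices are bounded on $\ell^r$ for $0<r\le\infty$ and with respect to the norms $\|c/\sigma^\mu\|_2$ for $\mu\ge0$. The sublinear operator
\[
(\cM c)_i\coloneqq\Bigl(\sum_j[i,j]^{-2p}c_j^2\Bigr)^{1/2}
\]
is bounded for the latter norms if $p\ge(\mu+1)q$. For $r\le2$, it is bounded on $\ell^r$ if $p\ge q/r$, since $(\cM c)_i^r\le\sum_j[i,j]^{-pr}|c_j|^r$. We fix $p\ge2q$ large enough for the values of $\mu$ and $r$ in question. For the singular basis, $\cM c=|c|$.

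For a finite set $\emptyset\ne S\subset\NN$ and $0<\ve\le1$, let $W$ be the multiplication by
\[
w_j\coloneqq(1+\ve\varrho(j,S))^{-p}.
\]
Then $w_j=1$ on $S$ and $\sum_jw_j^2\le C\ve^{-2p}|S|$. For indices at finite distance, the triangle inequality gives $w_k\le(1+\ve\varrho(j,k))^pw_j$, and vice versa. By convexity in $\ve$, we obtain
\begin{equation}\label{slow}
|w_k-w_j|\le\ve\,[j,k]^p\,w_k,\qquad |w_kw_l-w_j^2|\le\ve\,[j,k]^p[j,l]^p\,w_j^2 .
\end{equation}

The first lemma is of a known type \cite{Jaffard,FG}. We include a proof by the weight method of Combes and Thomas \cite{CT}.

\begin{lemma}\label{Coord}
The matrices $\Pi$ and $G^+$ are local. For all $F\in\cH$,
\[
\|\hat F\|_2\asymp\|\F F\|,\qquad \|\hat F/\sigma\|_2\asymp\|\cP F\|,\qquad \|\hat F\|_\infty\le C\sup_j|\ip{\F F}{v_j}|.
\]
\end{lemma}

\begin{proof}
Let $S=\{i\}$. By \eqref{slow} and Schur's test, $\|(GW-WG)c\|_2\le\frac A4\|Wc\|_2$ for a small $\ve$ which is independent of $i$. For complex $z$ with $|z|=A/2$, it follows that
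\[
\tfrac A2\|Wc\|_2\le\|(G-z)Wc\|_2\le\|W(G-z)c\|_2+\tfrac A4\|Wc\|_2 .
\]
With $c=(G-z)^{-1}e_j$, we get $|c_i|\le4w_j/A$. As $p$ can be arbitrarily large here, $(G-z)^{-1}$ is local, uniformly on this circle. Hence, so are
\[
I-\Pi=\frac1{2\pi\mathrm i}\oint(z-G)^{-1}\,\mathrm dz\qquad\text{and}\qquad G^+=\frac1{2\pi\mathrm i}\oint z^{-1}(G-z)^{-1}\,\mathrm dz .
\]
This proves the third estimate. The first one follows from $\|\F F\|^2=\ip{G\hat F}{\hat F}$ and $\hat F\in\ran G$. Finally, write $\cP F=\sum_jc_jx_j$ with $\|c\|_2\le C\|\cP F\|$. Then $\hat F=\Pi(\sigma c)$, so that $\|\hat F/\sigma\|_2\le C\|\cP F\|$. The reverse inequality holds since $\cP F=\sum_j(\hat F_j/\sigma_j)x_j$: both sides lie in $(\ker\F)^\perp$ and have the same image.
\end{proof}

Consider now a sequence of admissible steps. Let $c^n\coloneqq\hat F^+-\hat F_n$. Lemma \ref{Coord} gives
\begin{equation}\label{sup}
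\|c^n\|_\infty\le Cs_n .
\end{equation}
We record the contribution of the extension by
\[
V_n\coloneqq\sum_{k\le n,\ d_k\in\cK}|\alpha_k|,\qquad b^n\coloneqq\cM\hat F^++\sum_{k\le n,\ d_k\in\cK}|\alpha_k|\,\cM\hat d_k .
\]
The matrix $\tilde G\coloneqq G+I-\Pi$ is local, positive and invertible. We put $c_j^*\coloneqq|c_j|+\sum_k|\tilde G_{jk}c_k|$ and define the \emph{local energy}
\[
E_S(c)\coloneqq\ip{\tilde GWc}{Wc}\asymp\|Wc\|_2^2 .
\]
The next lemma shows that a greedy step along the frame decreases all local energies at once.

\begin{lemma}\label{Energy}
For a suitable $\ve$, which is fixed from now on, the following holds true.
\begin{enumerate}[(i)]
\item If $d_{k+1}=x_j/\sigma_j$, then $E_S(c^{k+1})\le E_S(c^k)$ for every $S$.
\item We have $|c^k|\le Cb^n$ for all $k\le n$.
\item There is a constant $C_*$ with the following property. If $k<n$, $d=d_{k+1}\in\cK$, $t=|\alpha_{k+1}|$ and
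\begin{equation}\label{tail}
C_*\sum_{j>m}\hat d_j^*\,\min\{t,(b^n)_j^*\}\le t,
\end{equation}
then $E_S(c^{k+1})\le E_S(c^k)-t^2/4$ for $S=\{1,\dots,m\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\alpha_{k+1}$, $d=d_{k+1}$ and $z=c^k+c^{k+1}=2c^k-\alpha\hat d$. By \eqref{sup}, admissibility and $\|\hat d\|_2\le C$, we have $\|z\|_\infty\le C|\alpha|$. Since $\tilde G=G$ on $\ran G$, every $\omega\in\R$ satisfies
\begin{equation}\label{ident}
E_S(c^k)-E_S(c^{k+1})=\omega\bigl(\|R^k\|^2-\|R^{k+1}\|^2\bigr)+\alpha\sum_{i,l}(w_iw_l-\omega)\,\tilde G_{li}\,\hat d_i\,z_l .
\end{equation}

(i) Here $\hat d_i=\Pi_{ij}$, and we take $\omega=w_j^2$. By \eqref{slow} and $[j,l]\le[j,i][i,l]$, the modulus of the last term in \eqref{ident} is at most
\[
C\ve\,w_j^2\alpha^2\sum_{i,l}[j,i]^{2p}|\Pi_{ij}|\,[i,l]^p|\tilde G_{li}|\le C'\ve\,w_j^2\alpha^2 ,
\]
where only indices at finite distance occur and $C'$ is independent of $\ve$ and $S$. We choose $\ve\le1/(2C')$ and use \eqref{drop}.

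(ii) The seminorm $E_{\{i\}}(c)^{1/2}$ lies between $C^{-1}|c_i|$ and $C(\cM c)_i$. It does not increase in a step along the frame. In a step with $d\in\cK$, it increases by at most $C|\alpha|(\cM\hat d)_i$.

(iii) Take $\omega=1$. The factor $|w_iw_l-1|$ is at most $1$ and vanishes for $i,l\le m$. Hence, the modulus of the last term in \eqref{ident} is at most $2t\sum_{j>m}\hat d_j^*z_j^*$. By (ii), we have $z_j^*\le C\min\{t,(b^n)_j^*\}$. For a large $C_*$, condition \eqref{tail} bounds this term by $t^2/4$, and \eqref{drop} completes the proof.
\end{proof}

For $\eta>0$ and $m\in\NN$, let
\[
N_\eta(m)\coloneqq\min\Bigl\{N>m\Bigm|\sum_{j=m+1}^N\sigma_j^2\ge\eta\Bigr\},\qquad\min\emptyset\coloneqq\infty .
\]
The following theorem needs neither a semi-frame condition nor a bound on repeated choices.

\begin{them}[Convergence Theorem]\label{Conv}
Let one of the following conditions be satisfied:
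\begin{enumerate}[(a)]
\item $\cK$ is finite and $\sigma_j=O(j^{-1/2})$.
\item $\cK$ is an arbitrary extension, $(\sigma_j)_j$ is non-increasing and
\begin{equation}\label{crit}
\sum_{m=1}^\infty\frac1{N_\eta(m)}<\infty\qquad\text{for all }\eta>0 .
\end{equation}
\item $\{\hat d\mid d\in\cK\}$ is a relatively compact (possibly empty) subset of $\ell^1$.
\end{enumerate}
Then every finite or infinite sequence of admissible steps satisfies
\begin{equation}\label{stab}
V_n\le C\|F^+\|\qquad\text{and}\qquad\|F_n\|\le C\|F^+\| .
\end{equation}
For an infinite sequence, $(F_n)_n$ converges in $\cH$ to a least-squares solution of $\F F=y$.
\end{them}

Condition \eqref{crit} holds, in particular, if $\sum_j\sigma_j^2<\infty$.

\begin{proof}
We may assume $\cK\neq\emptyset$ in Steps 1 and 2. Fix $n$ and write $b=b^n$. As $\cK$ is bounded, Lemma \ref{Coord} yields
\begin{equation}\label{bnorm}
\|b/\sigma\|_2\le\|b^*/\sigma\|_2\le C(\|F^+\|+V_n).
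\end{equation}

\emph{Step 1: thresholds.} For every sufficiently large $m_0$, we construct a non-increasing sequence $(t_m)_{m\ge m_0}$ such that \eqref{tail} holds for all $d\in\cK$ and all $t\ge t_m$, and such that
\begin{equation}\label{tsum}
\sum_{m\ge m_0}t_m\le\omega(m_0)\,\|b^*/\sigma\|_2,\qquad\lim_{m_0\to\infty}\omega(m_0)=0 .
\end{equation}
Here, $\omega$ and the lower bound for $m_0$ depend only on $\F$ and $\cD$.

In case (a), put $\gamma=\sum_{d\in\cK}\hat d^*$ and $t_m=C_*\sum_{j>m}\gamma_jb_j^*$. Since $\gamma/\sigma\in\ell^2$, we obtain \eqref{tsum} from
\[
\sum_{m\ge m_0}t_m\le C_*\sum_{j>m_0}j\,\gamma_jb_j^*\le C_*\,\sup_j(j\sigma_j^2)\,\Bigl(\sum_{j>m_0}\frac{\gamma_j^2}{\sigma_j^2}\Bigr)^{1/2}\|b^*/\sigma\|_2 .
\]

In case (b), put $\Lambda=\sup_{d\in\cK}\|\hat d^*/\sigma\|_2<\infty$ and $\eta=(2C_*\Lambda)^{-2}$. By the Cauchy--Schwarz inequality, the indices $m<j<N_\eta(m)$ contribute at most $t/2$ to the left-hand side of \eqref{tail}. The other indices contribute at most $t_m/2$, where
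\[
t_m\coloneqq2C_*\Lambda\,\sigma_{N_\eta(m)}^2\|b^*/\sigma\|_2,\qquad\sigma_\infty\coloneqq0 .
\]
The terms in \eqref{crit} are non-increasing, so that $m/N_\eta(m)\to0$. Thus $m\sigma_{2m}^2<\eta$ for large $m$, and therefore $\sigma_j^2\le C/j$. Now \eqref{crit} implies \eqref{tsum}.

In case (c), the set $\{\hat d^*\mid d\in\cK\}$ is relatively compact in $\ell^1$ as well. Its tails are uniformly small, and we can take $t_m=0$.

\emph{Step 2: levels.} For $\tau\in\{s_0,s_0/2,s_0/4,\dots\}$, the \emph{level} $\tau$ consists of all steps $k\to k+1$ with $k<n$ and
\[
\tau/2<\min_{i\le k}s_i\le\tau .
\]
A step which belongs to no level has the coefficient $0$. The steps of a level are consecutive and satisfy $|\alpha_{k+1}|>\tau/4$. The first of them, $k_0\to k_0+1$, satisfies $s_{k_0}\le\tau$.

Let $m(\tau)$ be the smallest $m\ge m_0$ with $t_m\le\tau/4$, and let $S=\{1,\dots,m(\tau)\}$. Lemma \ref{Energy}(i) or (iii) applies to every step of the level. Together with \eqref{sup}, this gives
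\begin{equation}\label{level}
\sum_{\text{level }\tau,\ d_{k+1}\in\cK}\alpha_{k+1}^2\le4E_S(c^{k_0})\le C\,m(\tau)\,\tau^2 .
\end{equation}
Consequently, the level contributes at most $Cm(\tau)\tau$ to $V_n$. Since $m(\tau)=m_0+|\{m\ge m_0\mid\tau<4t_m\}|$, summation over the levels yields
\[
V_n\le C\Bigl(2m_0s_0+8\sum_{m\ge m_0}t_m\Bigr)\le Cm_0\|F^+\|+C\omega(m_0)\,(\|F^+\|+V_n),
\]
where $C$ is independent of $m_0$. We fix $m_0$ such that $C\omega(m_0)\le1/2$ and obtain $V_n\le C\|F^+\|$.

\emph{Step 3: convergence.} Lemmas \ref{Coord} and \ref{Energy}(ii) and \eqref{bnorm} give $\|F^+-\cP F_n\|\le C\|F^+\|$. Only elements of $\cK$ contribute to $F_n-\cP F_n$, so that this part has a norm of at most $CV_n$. This proves \eqref{stab}.

For an infinite sequence, $F_n-\cP F_n$ is the partial sum of an absolutely convergent series. Moreover, $b^n$ increases to a sequence $b^\infty$ with $b^\infty/\sigma\in\ell^2$. We have $|c^n|\le Cb^\infty$ and $\|c^n\|_\infty\le Cs_n\to0$. By dominated convergence, $\|c^n/\sigma\|_2\to0$, that is, $\cP F_n\to F^+$.
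\end{proof}

\section{The Regularization Theorem}

Assume now that we only know data $y^\delta\in\cY$ with
\begin{equation}\label{noise}
|\ip{y^\delta-y}{\F d}|\le\delta\qquad\text{for all }d\in\cD .
\end{equation}
This is weaker than $\|y^\delta-y\|\le\delta$. Bounds of this kind are the deterministic counterpart of white noise \cite{DonSoft}. We run the FMP with $y^\delta$ and return $F^\delta\coloneqq F_{n(\delta)}$, where $n(\delta)$ is the first $n$ with $|\alpha_{n+1}|\le4\delta$.

\begin{them}[Regularization Theorem]\label{Reg}
Let $\cK$ be compact and let one of the conditions of Theorem \ref{Conv} be satisfied.
\begin{enumerate}[(i)]
\item The index $n(\delta)$ is finite, $\|F^\delta\|\le C\|F^+\|$, and $\cP F^\delta\to F^+$ as $\delta\to0$, uniformly for all data with \eqref{noise}.
\item Let $\sigma_j\asymp j^{-a}$ with $a>0$. For $\nu>0$ with $a+\nu>1/2$, put $|F|_\nu\coloneqq\|(j^\nu\hat F_j/\sigma_j)_j\|_2$ and assume that $\sup_{d\in\cK}|d|_\nu<\infty$. (This already implies condition (c).) If $|F^+|_\nu\le1$ and $\delta\le1$, then
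\[
\|\cP F^\delta-F^+\|\le C\delta^{\frac{2\nu}{2\nu+2a+1}},\qquad n(\delta)\le C\delta^{-\frac2{2\nu+2a+1}} .
\]
Under these assumptions and \eqref{noise}, no method has a worst-case error of smaller order.
\end{enumerate}
\end{them}

\begin{proof}
We keep the notation $R^n$, $s_n$ and $c^n$ for the quantities formed with the exact data. The computed coefficient $\alpha_{n+1}$ differs from $\ip{R^n}{\F d_{n+1}}$ by at most $\delta$, and $\bigl|s_n-|\alpha_{n+1}|\bigr|\le\delta$. Hence, all executed steps are admissible for the exact data and have $s_n>3\delta$. By \eqref{drop}, there are finitely many of them, and \eqref{stab} applies. At the end, $s_{n(\delta)}\le5\delta$. With $b=b^{n(\delta)}$, \eqref{sup} and Lemma \ref{Energy}(ii) give, for every $m$,
\begin{equation}\label{oracle}
\|\cP F^\delta-F^+\|^2\le C\sum_j\frac{\min\{\delta,b_j\}^2}{\sigma_j^2}\le C\delta^2\sum_{j\le m}\sigma_j^{-2}+C\sum_{j>m}\frac{b_j^2}{\sigma_j^2}.
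\end{equation}
The map $d\mapsto(\cM\hat d)/\sigma$ is Lipschitz continuous from $\cH$ to $\ell^2$, so that the image of $\cK$ has uniformly small tails. Since $V_{n(\delta)}\le C\|F^+\|$, the last sum tends to $0$ as $m\to\infty$, uniformly in $\delta$ and $y^\delta$. This proves (i).

For (ii), note that $\sum_{j>m}|\hat d_j|\le Cm^{1/2-a-\nu}|d|_\nu$, which gives (c). Put $\kappa=a+\nu+1/2$. The boundedness of $\cM$ for $\mu=1+\nu/a$ and \eqref{stab} yield $\|(j^\nu b_j/\sigma_j)_j\|_2\le C$. The right-hand side of \eqref{oracle} is therefore at most $C(\delta^2m^{2a+1}+m^{-2\nu})$, and $m=\lceil\delta^{-1/\kappa}\rceil$ gives the error bound.

At the beginning of a level $\tau$, we obtain in the same way
\[
\|R^{k_0}\|^2\le C(m\tau^2+m^{-2a-2\nu})\le C\tau^{2-1/\kappa}\qquad\text{for }m=\lceil\tau^{-1/\kappa}\rceil .
\]
By \eqref{drop}, the level has at most $C\tau^{-1/\kappa}$ steps. Summation over the levels $\tau>3\delta$ bounds $n(\delta)$.

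For the lower bound, let $m=\lceil\delta^{-1/\kappa}\rceil$ and $F=\vartheta\delta\sum_{j\le m}\pm x_j/\sigma_j$. By averaging, the signs can be chosen such that $\|F\|^2\ge\vartheta^2\delta^2\sum_{j\le m}\sigma_j^{-2}\asymp\vartheta^2\delta^{2\nu/\kappa}$. As $\Pi$ is local, $|F|_\nu\le C\vartheta$. Moreover, $|\ip{\F F}{\F d}|\le\vartheta\delta\|G\hat d\|_1\le C\vartheta\delta$ for all $d\in\cD$. For a small constant $\vartheta$, the data $y^\delta=0$ are thus compatible with both $F^+=F$ and $F^+=-F$.
\end{proof}

The stopping rule does not use $\nu$, and there is no saturation. The exponent is the minimax exponent for white noise, see \cite{Cavalier}. The same estimates also give rates in terms of $n$.

\begin{them}\label{Rate}
Let $0<r<2$, let condition (c) be satisfied, and let $\sup_{d\in\cK}\|\hat d\|_r<\infty$. Then admissible steps satisfy
\[
\|\F(F_n-F^+)\|\le C\,\|\hat F^+\|_r\;n^{1/2-1/r}\qquad\text{for all }n\in\NN.
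\]
\end{them}

\begin{proof}
Let $\|\hat F^+\|_r=1$, so that $s_0\le C$. In case (c), we have $m(\tau)=m_0$ in \eqref{level}. Hence, every level $\tau$ contains at most $C$ steps with elements of $\cK$, and their coefficients are at most $C\tau$ in modulus. It follows that $\sum_{d_k\in\cK}|\alpha_k|^{\min\{r,1\}}\le C$ and $\|c^n\|_r\le C\|b^n\|_r\le C$. With \eqref{sup}, we get
\[
\|R^n\|^2\le C\|c^n\|_\infty^{2-r}\|c^n\|_r^r\le Cs_n^{2-r}.
\]
Put $u_n=\|R^n\|^2$ and $\theta=r/(2-r)$. Then \eqref{drop} gives $u_n-u_{n+1}\ge u_n^{1+\theta}/C$. By convexity, $u_{n+1}^{-\theta}-u_n^{-\theta}\ge\theta/C$ as long as $u_{n+1}>0$. Thus $u_n\le Cn^{-1/\theta}$.
\end{proof}

Already for an orthonormal basis, this exponent is the best possible one for $n$-term approximation. Theorem \ref{Rate} applies to the RFMP with $\lambda>0$ via Example \ref{Examples}(iii). Consider, for instance, the downward continuation of finitely many satellite data in $\mathrm L^2(S^2)$, with the spherical harmonics and all Abel--Poisson kernels with parameters $h\le h_0<1$. The Tikhonov solution $F_\lambda$ satisfies $\lambda\ip{F_\lambda}{x_j}=\ip{y-\F F_\lambda}{\F x_j}$, so that its coefficients lie in every $\ell^r$. Hence, the RFMP converges in $\cH$ faster than every power of $1/n$.

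\section{The Divergence Theorem}

We now show that the conditions on the operator in (a) and (b) cannot be weakened.

\begin{them}[Divergence Theorem]\label{Div}
Let $\F$ be compact, and let $(x_j)_j$ be its singular basis, where $\sigma_1\ge\sigma_2\ge\dots>0$.
\begin{enumerate}[(a)]
\item If $\sup_jj\sigma_j^2=\infty$, then there are $y\in\ran\F$ and an extension by one function $d\in(\ker\F)^\perp$ such that the FMP yields $\|F_n\|\to\infty$.
\item If \eqref{crit} fails, then there are $y\in\ran\F$ and an extension $\cK\subset(\ker\F)^\perp$ such that the FMP yields $\sup_n\|F_n\|=\infty$.
\end{enumerate}
In both cases, the maxima in Algorithm \ref{FMP} exist, and the statement holds for every choice of maximizers.
\end{them}

We identify $\overline{\ran\F}$ with $\ell^2$ by means of the orthonormal basis $(v_j)_j$. A sequence $g$ lies in $\ran\F$ if and only if $g/\sigma\in\ell^2$, and $g/\sigma$ then represents its preimage. We specify additional trial functions by their images, before scaling. The choice of $x_j$ sets the $j$-th entry of the residual to zero, and $\|R^n\|_\infty\le s_n$. A set of indices is \emph{untouched} as long as none of its basis functions has been chosen.

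\begin{proof}[Proof of (a)]
The data will be $4^i$ times the image of $d$ on a block $I_i$. We show that the FMP fits one block after another with the coefficient of $d$.

\emph{Construction.} Let $B_i=4^i$ and $J_0=1$. For $i=1,2,\dots$, put $L_i=4+i+m_1+\dots+m_{i-1}$ and choose integers $m_i>J_{i-1}$ and $J_i>2m_i$ with
\[
m_i\ge(10B_iL_i)^8,\qquad m_i\sigma_{2m_i}^2\ge2^iB_i^2L_i^2,\qquad\sigma_{J_i}\le1/m_i .
\]
With $I_i=\{m_i+1,\dots,2m_i\}$, we define
\[
g\coloneqq\frac12e_1+\sum_{i\ge1}\Bigl(\frac{L_i}{m_i}\one_{I_i}+2^{-i}\sigma_{J_i}e_{J_i}\Bigr),\qquad y\coloneqq\sum_{i\ge1}B_i\frac{L_i}{m_i}\one_{I_i}.
\]
Then $g/\sigma,\ y/\sigma\in\ell^2$ and $1/2\le\|g\|\le1$. Let $\F d=g/\|g\|$. For $i\geq1$, the support of $g$ is the disjoint union of $I_i$ and the sets
\[
H_i\coloneqq\{1,J_1,\dots,J_i\}\cup\bigcup_{k<i}I_k,\qquad T_i\coloneqq\bigcup_{k>i}\bigl(I_k\cup\{J_k\}\bigr),
\]
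where $|H_i|=L_i-3$. All residuals vanish outside this support. Put $\theta_i=m_{i+1}^{-3/4}$ and $\gamma_i=L_i^2/m_i=\|g\one_{I_i}\|^2$. Since $m_{i+1}\ge m_i^8$, we have
\begin{equation}\label{sizes}
|H_i|\,\theta_{i-1}^2\le\gamma_i/2,\qquad 2\theta_i\le L_i\theta_i\le\gamma_i .
\end{equation}
Let $i\ge0$ and $|\beta|\le B_{i+1}$. For $k>i$ and $j\in I_k\cup\{J_k\}$, we have $g_j\le L_k/m_k$ and $|y_j-\beta g_j|\le2B_kg_j$. Hence,
\begin{equation}\label{far}
\max\Bigl\{\sup_{j\in T_i}|y_j-\beta g_j|,\ \sum_{j\in T_i}|y_j-\beta g_j|\,g_j\Bigr\}\le\sum_{k>i}\frac{4B_kL_k^2}{m_k}\le\frac{\theta_i}2 .
\end{equation}

\emph{The iteration.} Let $\beta_n$ be the total multiple of $g$ which is subtracted in the first $n$ steps, and let $n_i$ be the first $n$ with $s_n\le\theta_i$. We prove by induction that
\begin{equation}\label{ind}
T_i\text{ is untouched after }n_i\text{ steps}\qquad\text{and}\qquad|\beta_{n_i}-B_i|\le1 .
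\end{equation}
For $i=0$, this holds because \eqref{far} gives $n_0=0$.

Assume \eqref{ind} for $i-1$, and put $n'=n_{i-1}$ and $D_n=|B_i-\beta_n|$. Then $2\le D_{n'}\le B_i-B_{i-1}+1$. Consider any $n\in[n',n_i]$ such that $I_i\cup T_i$ is untouched after $n$ steps, as is the case for $n=n'$. With $\phi(\beta)=\|(y-\beta g)\one_{T_i}\|^2$, we have
\[
\gamma_iD_n^2+\phi(\beta_n)\le\|R^n\|^2\le\|R^{n'}\|^2\le|H_i|\theta_{i-1}^2+\gamma_iD_{n'}^2+\phi(\beta_{n'}).
\]
The function $\phi$ is convex, and $|\phi'(\beta_{n'})|\le\theta_i$ by \eqref{far}. Thus $\phi(\beta_{n'})-\phi(\beta_n)\le\theta_i(D_n+D_{n'})$, and \eqref{sizes} yields
\[
D_n^2-D_{n'}^2\le\tfrac12+\tfrac12(D_n+D_{n'})\le D_n+D_{n'} .
\]
Therefore $D_n\le D_{n'}+1$, which implies
\begin{equation}\label{beta}
B_{i-1}-2\le\beta_n\le B_{i+1}.
\end{equation}
In particular, \eqref{far} applies to $\beta_n$. We split $\ip{R^n}g$ over $H_i$, $I_i$ and $T_i$ and use $|\ip{R^n}g|\le s_n$. This gives
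\begin{equation}\label{split}
\gamma_iD_n\le s_n+|H_i|s_n+\theta_i/2=(L_i-2)s_n+\theta_i/2 .
\end{equation}
If $n<n_i$, then $s_n>\theta_i$. The entries of $R^n$ on $I_i$ have the modulus $\gamma_iD_n/L_i$, which is less than $s_n$ by \eqref{split}. Those on $T_i$ are less than $s_n$ in modulus by \eqref{far}. Hence, $I_i\cup T_i$ remains untouched in the next step, and consequently until $n=n_i$. For $n=n_i$, \eqref{split} and \eqref{sizes} give $D_n\le1$. This proves \eqref{ind} and also $n_i>n_{i-1}$.

For $n_{i-1}\le n\le n_i$, the index $J_{i+1}\in T_i$ is untouched. By \eqref{beta},
\[
\|F_n\|\ge\ip{F_n}{x_{J_{i+1}}}=2^{-i-1}\beta_n\ge2^{-i-1}(4^{i-1}-2),
\]
which tends to infinity with $i$.
\end{proof}

\begin{proof}[Proof of (b)]
By part (a), we may assume $\sigma_j^2\le C/j$. We now use many blocks. Each of them forces a small coefficient, and the moduli of these coefficients accumulate in a direction which the data hardly see.

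\emph{Blocks.} Let \eqref{crit} fail for $\eta$, and put $\eta'=\eta/6$. Then $\sum_j\sigma_j^2=\infty$. Choose $m_1$ so large that $\sigma_j^2\le\min\{\eta',1\}$ for $j>m_1$, and let $m_{i+1}=N_{\eta'}(m_i)$. The sum of $\sigma_j^2$ over $m_i<j\le m_{i+1}$ lies in $[\eta',2\eta')$. Hence, $N_\eta(m)>m_{i+3}$ for $m_i\le m<m_{i+1}$, so that $\sum_im_{i+1}/m_{i+3}=\infty$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{ratio}
\sum_i(m_i/m_{i+1})^2=\infty .
\end{equation}
Let $I_i$ consist of all $j\in(m_i,m_{i+1}]$ with $\sigma_j^2\ge\eta'/(2m_{i+1})$. Then $\sum_{j\in I_i}\sigma_j^2\ge\eta'/2$. The sequences $h^i\coloneqq10\,\sigma^2\one_{I_i}/\sum_{j\in I_i}\sigma_j^2$ satisfy
\[
\|h^i\|_1=10,\qquad\|h^i/\sigma\|_2\le C,\qquad\|h^i\|_\infty\le C/m_i,\qquad\text{while}\quad\|\one_{I_i}/\sigma\|_2\le Cm_{i+1}.
\]
In particular, $\|h^i\|_2\to0$, and we only use indices $i$ with $\|h^i\|_2\le1$.

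\emph{Construction.} For $k=1,2,\dots$, we choose a finite set $Q_k$, whose blocks lie beyond all indices used before, and numbers $\tau_i>0$ with
\[
\sum_{i\in Q_k}\tau_i^2\|\one_{I_i}/\sigma\|_2^2\le2^{-k},\qquad\sum_{i\in Q_k}\frac{\tau_i}{\|h^i\|_\infty}\ge2k .
\]
Due to \eqref{ratio}, this is possible with $\tau_i$ proportional to $m_i/m_{i+1}^2$. We then choose an index $J_k'$ beyond these blocks, put $\zeta_k=\min\{2^{-k}\sigma_{J_k'},\min_{i\in Q_k}\tau_i\}$, and choose $J_k>J_k'$ with $\sigma_{J_k}<\zeta_k/(2k)$. Let
\[
u^k\coloneqq\frac{\zeta_k}{2k}e_{J_k'}+\sigma_{J_k}e_{J_k},\qquad y\coloneqq\sum_k\Bigl(\zeta_ke_{J_k'}+\sum_{i\in Q_k}\tau_i\one_{I_i}\Bigr)\in\ran\F .
\]
The extension is given by the images
\[
g^{i,\pm}\coloneqq e_1+h^i\pm u^k,\qquad i\in Q_k,\ k\in\NN .
\]
They satisfy $1\le\|g^{i,+}\|=\|g^{i,-}\|\le2$ and $\|g^{i,\pm}/\sigma\|_2\le C$. They converge to $e_1\in\F\cD$ as $i\to\infty$, so that the maxima exist.

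\emph{The coefficients are large in total.} Fix $k$, and let $n^*$ be the first $n$ with $s_n\le\zeta_k$. Let $\beta_n^i$ be the sum of all coefficients which $g^{i,+}$ and $g^{i,-}$ receive in the first $n$ steps. Let $U_n$ be the sum of the moduli of these coefficients for all $i\in Q_k$.

Suppose that, for some $i\in Q_k$, we have $|\beta_n^i|\,\|h^i\|_\infty\le\tau_i/2$ for all $n\le n^*$. While $I_i$ is untouched, the entries of $R^n$ on $I_i$ then lie in $[\tau_i/2,3\tau_i/2]$. Since $h^i=\frac12(g^{i,+}+g^{i,-})-e_1$, we get
\[
5\tau_i\le\ip{R^n}{h^i}\le3s_n .
\]
Thus $s_n>3\tau_i/2$, and $I_i$ remains untouched in the next step. By induction, $s_{n^*}>3\tau_i/2>\zeta_k$, which is a contradiction. Consequently,
\[
U_{n^*}>\sum_{i\in Q_k}\frac{\tau_i}{2\|h^i\|_\infty}\ge k .
\]

\emph{They do not cancel.} Let $n''\le n^*$ be the first $n$ with $U_n>k$. We claim that, for $n\le n''$, the indices $J_k'$ and $J_k$ are untouched and the subtracted multiple of $u^k$ equals $U_n$. This is true for $n=0$. If it is true for some $n<n''$, then
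\[
\zeta_k/2\le R^n_{J_k'}\le\zeta_k<s_n,\qquad|R^n_{J_k}|\le k\sigma_{J_k}<s_n,\qquad\ip{R^n}{u^k}\ge\frac{\zeta_k^2}{4k}-k\sigma_{J_k}^2>0 .
\]
Neither of the two indices is chosen next. Suppose that $e_1+h^i+\xi u^k$ is chosen, where $i\in Q_k$ and $\xi=\pm1$. Comparison with the opposite sign shows $\xi\ip{R^n}{e_1+h^i}\ge0$. The new coefficient therefore has the sign $\xi$, and the multiple of $u^k$ grows by its modulus. Other choices do not change the two entries. This proves the claim, and we obtain $\|F_{n''}\|\ge\ip{F_{n''}}{x_{J_k}}=U_{n''}>k$.
\end{proof}

\begin{coll}\label{Char}
For a compact operator and its singular basis, the following statements are equivalent:
\begin{enumerate}[(i)]
\item $\sigma_j=O(j^{-1/2})$.
\item For every finite extension and all $y\in\ran\F$, the FMP converges in $\cH$.
\item For every finite extension, there is a stopping rule such that the output satisfies $\cP F^\delta\to F^+$ whenever $y\in\ran\F$ and $\|y^\delta-y\|\le\delta\to0$.
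\end{enumerate}
Moreover, every run of the FMP converges for every extension and all $y\in\ran\F$ if and only if \eqref{crit} holds.
\end{coll}

\begin{proof}
Theorems \ref{Conv}, \ref{Reg} and \ref{Div} give all assertions except (iii)$\,\Rightarrow\,$(i). If (i) fails, take $y^\delta=y$ in Theorem \ref{Div}(a). No iterate equals $F^+$, since the iteration would then be stationary. As $\|F_n\|\to\infty$ and $\cP F_n=F_n$, we have $\inf_n\|\cP F_n-F^+\|>0$.
\end{proof}

All three possible situations occur for classical operators:
\begin{center}
\begin{tabular}{lll}
operator & $\sigma_j$ & convergence of the FMP\\\hline
downward continuation & $\asymp\mathrm e^{-c\sqrt j}$ & for every extension\\
inverse gravimetry on the ball & $\asymp j^{-3/4}$ & for every extension\\
single-layer potential on $S^2$ & $\asymp j^{-1/2}$ & for finite, but not for all extensions\\
Radon transform on the disc & $\asymp j^{-1/4}$ & can be destroyed by one function
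\end{tabular}
\end{center}
The boundary in \eqref{crit} is slightly beyond the Hilbert--Schmidt class. If $\sigma_j^2=j^{-1}(\log\log j)^{-\theta}$ for large $j$, where $\theta>0$, then $\log(N_\eta(m)/m)\sim\eta(\log\log m)^\theta$, and \eqref{crit} holds exactly for $\theta>1$.

\begin{rem}
We conclude with the relation to earlier results and the limits of the present ones.
\begin{itemize}
\item The gap to finite dictionaries and stopped iterations, which is pointed out in \cite{MO}, can be closed in the setting of Theorem \ref{Reg}. After admissible steps, \eqref{stab} and Lemma \ref{Coord} give $|\ip{R^n}{v_j}|=|(Gc^n)_j|\le C\sigma_j\|F^+\|$. If we omit frame elements for which this bound is at most $\delta$, then $s_n\le|\alpha_{n+1}|+\delta$ remains true by induction. So do the upper bounds of Theorem \ref{Reg}, and \eqref{noise} is only needed for the remaining dictionary. It is finite if $\cK$ is finite and $\sigma_j\to0$. For $M$ remaining elements, Gaussian white noise of level $\epsilon$ satisfies \eqref{noise} with $\delta=2\epsilon\sqrt{\log M}$ with a probability of at least $1-2/M$.
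\item For general dictionaries and summable coefficients, the matching pursuit has the rate $n^{-1/6}$ \cite{DT}, and the sharp exponent is about $0.182$ \cite{Sil,KS}. Better rates are known under a small cumulative coherence \cite{Liv}. Theorem \ref{Rate} needs no small coherence. By Example \ref{Examples}(iv), it also gives the rate $n^{1/2-1/r}$ for the classical matching pursuit in Gabor frames.
\item The necessity statements are proved for the singular basis only. The optimality in Theorem \ref{Reg} refers to the noise model \eqref{noise}, not to the smaller class $\|y^\delta-y\|\le\delta$. Finally, all rates are expressed by the coefficients in the adapted frame. They show that smooth additional functions preserve these rates, but they do not quantify a possible gain from them.
\end{itemize}
\end{rem}

\end{document}
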